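# Optimal Error Exponents in the Thermodynamics of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic machine pays a thermodynamic cost to record the class of its input. Known bounds on its error involve the histories of entropy production and dynamical activity, but the accuracy that these histories actually permit has not been identified. Here, we determine its exponent for binary classifiers built from finite Markov processes with time-independent rates, a class-independent initial condition, and a final-state readout. We derive a lower bound on the error, valid at every cost, in terms of an explicit action of the two histories. For arbitrary continuous positive cost rates scaled by a large factor, we construct birth–death classifiers that attain the bound in the exponent. The optimal exponent is the larger of the actions of the two classes for a definite initial state, and their sum if the initial state may be random. We also show that accuracy requires many states. With $D$ states, a definite initial state, and entropy production at most $1+\bar\sigma t$ up to each time $t\le\tau$, the smallest error is $\exp[-(1+o(1))\sqrt{2D\bar\sigma\tau}]$ for $1\ll D\ll\bar\sigma\tau$.

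*Introduction.—* The cost of reliable information processing has been studied since the work of Landauer [1], and kinetic proofreading showed that dissipation can improve the discrimination of molecules [2,3]. Hasegawa [4] recently formulated this trade-off for general Markov classifiers, in which the class of the input selects the transition rates. The resulting error bounds involve the entropy production or the dynamical activity accumulated up to every intermediate time, and they rest on the temporal Fisher information [5]. Reference [6] extended the bound based on the initial activity to minimax risks. Reference [7] bounded the number of tasks that one device can perform.

The history-dependent bounds of Ref. [4] become vacuous at a finite cost, so they do not describe accurate classifiers. A nonvacuous bound can be obtained from the relation of Shiraishi and Saito [8], which states that the relative entropy between the distributions at times $0$ and $\tau$ is at most the entropy produced during $[0,\tau/2]$. Reference [9] extended this relation to driven systems. However, the relation does not depend on when the entropy is produced within that interval, on the activity, or on the size of the machine.

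Here, we show that all three matter, and we determine how far the final-state bounds of Ref. [4] can be improved at the level of the exponent. We associate an action $S$ with the two cost histories and prove that it bounds the error at every cost [Eqs. (12) and (13)]. In the setting of Ref. [4], the new bound implies all three of its final-state bounds. We then show that $S$ gives the exact optimal exponent for every pair of continuous positive cost rates [Eq. (15)]. Finally, we derive a sharp lower bound on the number of states [Eq. (16)], and we use it to find the optimal exponent of power-limited classifiers with comparatively few states [Eq. (19)].

*Methods.—* We consider a Markov process on $D$ states with time-independent rates $W_{\nu\mu}$ from $\mu$ to $\nu$, where $W_{\nu\mu}>0$ if and only if $W_{\mu\nu}>0$. Neither detailed balance nor irreducibility is assumed. Let $p_t$ be the distribution at time $t$. The entropy production rate and the dynamical activity are

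$$
\sigma(t)=\sum_{\mu\ne\nu}W_{\nu\mu}p_t(\mu)\ln\frac{W_{\nu\mu}p_t(\mu)}{W_{\mu\nu}p_t(\nu)},\qquad
\mathfrak a(t)=\sum_{\mu\ne\nu}W_{\nu\mu}p_t(\mu).\tag{1}
$$

Their integrals over $[0,t]$ are denoted by $\Sigma(t)$ and $\mathcal A(t)$.

A classifier consists of two rate matrices $W^{(y)}$, one for each of the equally likely classes $y\in\{0,1\}$, and a common initial distribution $p_0$. The initial state is *definite* if $p_0$ is a point mass, which is the setting of Ref. [4]. The class is predicted from the state at time $\tau$, and the best readout has error

$$
P_{\rm err}=\frac12\sum_\mu\min\{p^{(0)}_\tau(\mu),p^{(1)}_\tau(\mu)\}.\tag{2}
$$

A superscript $\oplus$ denotes the sum over the two classes. Reference [4] proved that $P_{\rm err}\ge\frac12(1-\sin\Theta)$ whenever $\Theta\le\pi/2$, where $\Theta$ is either of

$$
\Theta_\Sigma=\frac1{2\sqrt2}\int_0^\tau\frac{\sqrt{\Sigma^\oplus(t)}}{t}dt,\qquad
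\Theta_{\mathcal A}=\frac12\int_0^\tau\frac{\sqrt{\mathcal A^\oplus(t)}}{t}dt.\tag{3}
$$

It also proved that

$$
P_{\rm err}\ge\frac12\Big(1-\sqrt{1-e^{-\tau\mathfrak a^\oplus(0)}}\Big).\tag{4}
$$

We now define the action. Given $\sigma\ge0$ and $\mathfrak a>0$, let $x\ge0$ solve $2x\tanh x=\sigma/\mathfrak a$, and set

$$
J=\mathfrak a\tanh x,\quad m=\frac{\mathfrak a}{\cosh x},\quad g=\mathfrak a-m,\quad k_\pm=\frac m2e^{\pm x}.\tag{5}
$$

A random walk with hopping rates $k_\pm$ has current $J$, activity $\mathfrak a$, and entropy production rate $\sigma=2xJ$. For $|v|\le1$, we define

$$
\mathcal L(v;\sigma,\mathfrak a)=\mathfrak a+\max_{\lambda\in\mathbb R}\,(\lambda vJ-m\cosh\lambda).\tag{6}
$$

This function is even in $v$, with $\mathcal L(0)=g$, $\mathcal L(\pm1)=\sigma/2$, and $\mathcal L\ge g\ge0$. The action of the histories $\sigma(t)$ and $\mathfrak a(t)$ is

$$
S=\inf_s\;2\int_0^{\tau/2}\mathcal L\big(\dot s(t);\sigma(s(t)),\mathfrak a(s(t))\big)\,dt.\tag{7}
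$$

The infimum is over Lipschitz paths with $s(0)=0$, $s(t)>0$ for $t>0$, and $0\le\dot s\le1$. For a process that never jumps, we set $S=0$.

Equation (7) reduces to a minimization over one number (Appendix A):

$$
S=\inf_{\gamma\ge0}\Big[\gamma\tau+2\int_0^{u(\gamma)}J(t)\lambda_\gamma(t)\,dt\Big],\qquad
\lambda_\gamma=\operatorname{arcosh}\frac{\mathfrak a-\gamma}{m}.\tag{8}
$$

Here,

$$
u(\gamma)=\inf\big(\{t\in(0,\tau/2]:g(t)\le\gamma\}\cup\{\tau/2\}\big).\tag{9}
$$

If the activity is unknown, we replace $\mathcal L$ by its upper bound $\mathcal L_\infty=(1+v^2)\sigma/4$. This gives

$$
S\le S_\infty=\inf_{\gamma\ge0}\Big[\gamma\tau+\int_0^{u(\gamma)}\sqrt{\sigma(t)\,[\sigma(t)-4\gamma]}\,dt\Big],\tag{10}
$$

where $u(\gamma)$ is now defined with $\sigma/4$ in place of $g$.

*Results.—* Our first result is a speed limit. For every process described above and every initial distribution,

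$$
\mathrm{KL}(p_0\|p_\tau)\le S,\tag{11}
$$

where $\mathrm{KL}$ is the Kullback–Leibler divergence. Let $S^{(y)}$ be the action of class $y$. For a definite initial state, Eq. (11) yields

$$
P_{\rm err}\ge\frac12e^{-\max\{S^{(0)},S^{(1)}\}}.\tag{12}
$$

For any common initial distribution, it yields

$$
P_{\rm err}\ge\frac12\Big(1-\sqrt{1-e^{-S^\oplus}}\Big)\ge\frac14e^{-S^\oplus}.\tag{13}
$$

The proofs are given in Appendix B. These bounds are never vacuous. For a definite initial state, Eq. (12) implies Eq. (13), which in turn implies Eq. (4) and both bounds associated with Eq. (3) (Appendix C). The particular path $s(t)=t$ gives $S\le\Sigma(\tau/2)$, so Eq. (11) also contains the relation of Ref. [8].

Our second result is that the exponents in Eqs. (12) and (13) are optimal for every shape of the cost histories. Fix arbitrary continuous, strictly positive target functions $\sigma^{(y)}$ and $\mathfrak a^{(y)}$ on $[0,\tau]$, and let $S^{(y)}$ be their actions. We say that a sequence of classifiers *follows* the targets if, for both classes and every $t\in[0,\tau]$,

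$$
\frac{\Sigma^{(y)}_N(t)}N\to\int_0^t\sigma^{(y)}(t')\,dt',\qquad
\frac{\mathcal A^{(y)}_N(t)}N\to\int_0^t\mathfrak a^{(y)}(t')\,dt'\tag{14}
$$

as $N\to\infty$. The state spaces, rates, and initial distributions may depend on $N$ in any way. Maximizing over all such sequences, we obtain

$$
\max\,\limsup_{N\to\infty}\frac{-\ln P_{{\rm err},N}}{N}=
\begin{cases}
\max\{S^{(0)},S^{(1)}\}&\text{definite initial state},\\[2pt]
S^{(0)}+S^{(1)}&\text{arbitrary common }p_0.
\end{cases}\tag{15}
$$

Both maxima are attained, with a true limit, by classifiers that have $O(N)$ states and satisfy detailed balance. If only the entropy production is prescribed, Eq. (15) holds with $S_\infty$ in place of $S$. The proofs are given in Appendix D.

Thus, for given histories, nonconservative driving cannot improve the exponent. A random initial state can improve it. For equal targets, one fair random bit, independent of the class, doubles the exponent.

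Equation (15) also covers the second scenario of Ref. [4]. There, a finite set of data points is divided into classes $\mathcal V_0$ and $\mathcal V_1$, each point $\omega$ selects its own rates, and the error is that of the worst point. Given targets with action $S^{[\omega]}$ for each point, Eq. (15) holds with $S^{(y)}=\min_{\omega\in\mathcal V_y}S^{[\omega]}$.

Equation (10) shows how strongly the timing of dissipation matters (Appendix C).

- For a constant rate, $S_\infty=\Sigma(\tau)/4$, which is half the value allowed by Ref. [8].
- For a nondecreasing rate, $S_\infty=\sigma(0)\tau/4$, however much entropy is produced later.
- If $\sigma\le\bar\sigma$ at all times, then $S_\infty\le\bar\sigma\tau/4$. Equality already holds when $\sigma=\bar\sigma$ on $[0,\tau/4]$. Running at full power for the remaining three quarters of the time adds nothing to the exponent.

So far, the number of states has been unrestricted. Our third result is that every $D$-state process, with any initial distribution, satisfies

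$$
\int_0^{\tau/2}\big[\mathrm{KL}(p_0\|p_\tau)-\Sigma(t)\big]_+\,dt\le(D-1)\,\tau,\tag{16}
$$

where $[\,\cdot\,]_+$ is the positive part. The constant $D-1$ is optimal for every $D\ge2$. For a definite initial state, one of the two classes has $\mathrm{KL}(p_0\|p_\tau)\ge-\ln(2P_{\rm err})$. Hence, under Eq. (14), such a classifier needs at least order $N$ states to have a positive exponent.

Equation (16) determines the performance of power-limited classifiers with few states. Consider a definite initial state and the constraint

$$
\Sigma^{(y)}(t)\le1+\bar\sigma t\qquad(0\le t\le\tau,\ y=0,1).\tag{17}
$$

An additive constant is needed because leaving a definite state produces entropy of order $t\ln(1/t)$ at short times. Every such classifier with $D$ states satisfies

$$
P_{\rm err}\ge\frac1{2e}\exp\Big[-\sqrt{2(D-1)\bar\sigma\tau}\Big].\tag{18}
$$

Moreover, the infimum of the error over these classifiers obeys

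$$
-\ln\inf P_{\rm err}=(1+o(1))\sqrt{2D\bar\sigma\tau}
\qquad\text{as }D\to\infty\text{ with }\frac{D}{\bar\sigma\tau}\to0.\tag{19}
$$

Equations (16), (18), and (19) are proved in Appendix E. With unrestricted size, the exponent grows linearly with $\bar\sigma\tau$. With few states, it grows only as the square root, and doubling the number of states is worth as much as doubling the power.

*Discussion.—* The action describes a way in which every classifier can fail. The process follows its typical evolution at reduced speed, possibly stalls where $g$ is small, and then retraces its evolution. It ends in the initial distribution, which carries no information about the class. Equation (15) shows that a machine can be designed to have no exponentially more likely failure.

Several ingredients have precedents. Comparing a process with one whose currents are rescaled underlies the bound of Ref. [10] and its transient versions [5,11]. Biased random walks serve as extremal cases in Refs. [12,13], and Ref. [13] combines entropy production with activity. Equation (8) has the standard form of a one-dimensional instanton action [14]. To our knowledge, the optimization over closed time reparametrizations, its attainability for arbitrary histories, and the bound on the number of states are new. For driven systems, Ref. [9] uses the excess entropy production, which can be smaller than $\Sigma$. We do not claim that Eq. (11) dominates that bound.

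As in Ref. [4], we do not count the costs of preparation, of setting the rates, or of the readout. Our results do not concern trajectory-based readouts. Equations (15) and (19) fix the exponent but not the prefactor, and the optimal constant for $D$ comparable to $\bar\sigma\tau$ remains open.

*Conclusion.—* We have determined the optimal error exponent of final-state Markov classifiers with time-independent rates and prescribed continuous positive cost histories. It is given by the action in Eq. (8) and is attained by birth–death chains. We have also shown that the number of states is a separate resource, whose trade-off with power is given by Eq. (19). Extending these results to networks with restricted connectivity is a natural next step.

## End Matter

*Appendix A: Properties of the action.—* We first prove that $\mathcal L$ is concave in the costs. Write $\mathcal L=\mathfrak a\,\phi_v(r)$, where $r=\sigma/\mathfrak a=2x\tanh x$ and

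$$
\phi_v=1+\max_\lambda\Big(\lambda v\tanh x-\frac{\cosh\lambda}{\cosh x}\Big).
$$

With $z=\sinh x$, the maximizer satisfies $\sinh\lambda=vz$. Differentiating $\phi_v$ and $r$ with respect to $x$ gives

$$
\frac{d\phi_v}{dr}=\frac{U_v(z)}{2U_1(z)},\qquad U_v(z)=v\operatorname{arsinh}(vz)+z\sqrt{1+v^2z^2}.
$$

A further differentiation gives

$$
\frac{U_v'(z)}{U_1'(z)}=\frac12\Big(\rho+\frac{v^2}{\rho}\Big),\qquad\rho=\sqrt{\frac{1+v^2z^2}{1+z^2}}.
$$

For $|v|\le1$, $\rho$ is nonincreasing in $z$ and satisfies $\rho\ge|v|$. Therefore, $U_v'/U_1'$ is nonincreasing. Since $U_v(0)=0$, the ratio $U_v/U_1$ is a weighted average of $U_v'/U_1'$ over $[0,z]$, and it is nonincreasing too. Thus, $\phi_v$ is concave, with $\phi_v(0)=0$ and $\phi_v'(0)=(1+v^2)/4$.

Jensen's inequality now gives

$$
\sum_e\mathcal L(v;\sigma_e,\mathfrak a_e)\le\mathcal L\Big(v;\sum_e\sigma_e,\sum_e\mathfrak a_e\Big),\tag{A1}
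$$

and the same holds for integrals. Concavity also shows that $\mathcal L$ increases to $\mathcal L_\infty$ as $\mathfrak a\to\infty$. By Dini's theorem, this convergence is uniform for $|v|\le1$ and bounded $\sigma$.

Next, we prove Eq. (8). We use only that $\sigma$ and $\mathfrak a$ are continuous for $t>0$ and that $\sigma$ is integrable. Let $F(\gamma)$ be the bracket in Eq. (8). For $0\le\gamma\le g$, we have $0\le\lambda_\gamma\le x$. Choosing $\lambda=\lambda_\gamma$ in Eq. (6) gives

$$
\mathcal L(v)\ge\gamma+vJ\lambda_\gamma.\tag{A2}
$$

For $\gamma<g$, equality holds at $v=v_\gamma\equiv\sinh\lambda_\gamma/\sinh x\in(0,1]$.

Take $u>0$ and $\gamma=\inf_{(0,u]}g$. For every $\epsilon>0$, we have $u(\gamma+\epsilon)\le u$, and $\lambda_{\gamma+\epsilon}\le\lambda_\gamma$ on $(0,u(\gamma+\epsilon))$. Letting $\epsilon\to0$ yields

$$
\gamma\tau+2\int_0^uJ\lambda_\gamma\,dt\ge\inf F.\tag{A3}
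$$

If $g$ is continuous at zero, this also holds for $u=0$ and $\gamma=g(0)$. Applying Eqs. (A2) and (A3) to a path with $s(\tau/2)=u$ proves $S\ge\inf F$.

Conversely, fix $\gamma\ge0$. If $u(\gamma)>0$, let the path move at unit speed up to a small $\eta<u(\gamma)$, then obey $\dot s=v_\gamma(s)$, and stop if it reaches $u(\gamma)$. It can rest for a positive time only if $u(\gamma)<\tau/2$, in which case $\mathcal L(0)=g(u(\gamma))\le\gamma$. Its action is therefore at most $\Sigma(\eta)+F(\gamma)$. If $u(\gamma)=0$, there are arbitrarily small $\eta$ with $g(\eta)\le\gamma$. Moving to $\eta$ at unit speed and resting there gives the same estimate. Letting $\eta\to0$ proves Eq. (8).

The same argument proves Eq. (10). In that case, Eq. (A2) is replaced by $\mathcal L_\infty\ge\gamma+\frac v2\sqrt{\sigma(\sigma-4\gamma)}$, with equality at $v=\sqrt{1-4\gamma/\sigma}$.

*Appendix B: Derivation of the lower bounds.—* We discard the components of the transition graph that have zero initial probability, so that $p_t$ is strictly positive for $t>0$. Let $s(t)>0$ be Lipschitz with $|\dot s|\le1$, and let $q_t$ be a positive solution of the master equation. With $h=\ln(p_{s(t)}/q_t)$, we have, for almost every $t$,

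$$
\frac d{dt}\mathrm{KL}(p_s\|q_t)=\sum_{\mu\ne\nu}W_{\nu\mu}p_s(\mu)\Big[\dot s\,(h_\nu-h_\mu)+1-e^{h_\nu-h_\mu}\Big].
$$

Orient each edge $e$ along its current at time $s$, and write its two fluxes as $\frac12m_ee^{\pm x_e}$. Its current $J_e$, activity $\mathfrak a_e$, and entropy production rate $\sigma_e$ are then related as in Eq. (5). For the edge $\mu\to\nu$, put $\lambda=h_\nu-h_\mu+x_e$. Its two terms in the sum add up to

$$
\mathfrak a_e+\lambda\dot sJ_e-m_e\cosh\lambda-\tfrac12\dot s\sigma_e\le\mathcal L(\dot s;\sigma_e,\mathfrak a_e)-\tfrac12\dot s\sigma_e.
$$

Summing over the edges with Eq. (A1), we obtain

$$
\frac d{dt}\mathrm{KL}(p_s\|q_t)\le\mathcal L\big(\dot s;\sigma(s),\mathfrak a(s)\big)-\tfrac12\dot s\,\sigma(s).\tag{B1}
$$

Take a path in Eq. (7) and extend it to $[0,\tau]$ by $s(\tau-t)=s(t)$. Choose $q_t=p_{t+\eta}$ with $\eta>0$, and integrate Eq. (B1) over $[\epsilon,\tau-\epsilon]$. The last term integrates to zero by symmetry. Letting $\epsilon\to0$ and optimizing the path gives

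$$
\mathrm{KL}(p_0\|p_{\tau+\eta})-\mathrm{KL}(p_0\|p_\eta)\le S.
$$

The limit $\eta\to0$ proves Eq. (11).

For a definite initial state $o$, Eq. (11) reads $p_\tau^{(y)}(o)\ge e^{-S^{(y)}}$. Keeping only the term $\mu=o$ in Eq. (2) proves Eq. (12).

For general $p_0$, let $B=\sum_\mu\big[p^{(0)}_\tau(\mu)p^{(1)}_\tau(\mu)\big]^{1/2}$ be the Bhattacharyya coefficient. Restricting the sum to the support of $p_0$ and applying Jensen's inequality gives

$$
\ln B\ge-\tfrac12\big[\mathrm{KL}(p_0\|p^{(0)}_\tau)+\mathrm{KL}(p_0\|p^{(1)}_\tau)\big]\ge-\tfrac12S^\oplus.
$$

The standard inequality $P_{\rm err}\ge\frac12(1-\sqrt{1-B^2})$, also used in Ref. [4], proves Eq. (13).

*Appendix C: Comparison with earlier bounds.—* Equation (12) implies Eq. (13) because $1-\sqrt{1-b}\le b$ for $b\in[0,1]$. Since $g\le\mathfrak a$, we have $u(\gamma)=0$ for $\gamma>\mathfrak a(0)$. Hence, $S\le\tau\mathfrak a(0)$, and Eq. (13) implies Eq. (4).

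For $0<v\le1$, the path $s(t)=vt$ gives

$$
S\le S_\infty\le\frac{1+v^2}{2v}\,\Sigma(v\tau/2).
$$

We use this for $t=v\tau/2\le\tau/2$, and we use $\Sigma(t)\ge S$ for $t\ge\tau/2$. With $(1+v^2)^{-1/2}\ge1-v^2/2$, we find

$$
\Theta_\Sigma\ge\frac{\sqrt{S^\oplus}}{2\sqrt2}\Big[\int_0^1\sqrt{\frac2v}\Big(1-\frac{v^2}2\Big)dv+\ln2\Big]
=\Big(\frac9{10}+\frac{\ln2}{2\sqrt2}\Big)\sqrt{S^\oplus}\ge\sqrt{S^\oplus}.
$$

Since $e^{-\Theta^2}\ge\cos^2\Theta$ on $[0,\pi/2]$, Eq. (13) implies the bound with $\Theta_\Sigma$.

For a definite initial state, put $k=\mathfrak a^\oplus(0)$. Counting only the first jump of two independent runs, one for each class, gives $\mathcal A^\oplus(t)\ge1-e^{-kt}$. The inequality $kt\le2\sinh(kt/2)$ gives

$$
\frac d{dt}\arcsin\sqrt{1-e^{-kt}}\le\frac{\sqrt{1-e^{-kt}}}{2t}.
$$

Thus, $\Theta_{\mathcal A}\ge\arcsin\sqrt{1-e^{-k\tau}}$. Equation (4), and hence Eq. (13), implies the bound with $\Theta_{\mathcal A}$.

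We now verify the examples. For continuous nondecreasing $\sigma$, the inequality $\mathcal L_\infty\ge\sigma(0)/4$ gives $S_\infty\ge\sigma(0)\tau/4$. Letting $\gamma\downarrow\sigma(0)/4$ in Eq. (10) gives equality. If $\sigma\le\bar\sigma$, the choice $\gamma=\bar\sigma/4$ gives $S_\infty\le\bar\sigma\tau/4$. Suppose also that $\sigma=\bar\sigma$ on $[0,\tau/4]$. For $\gamma<\bar\sigma/4$, the bracket in Eq. (10) is then at least $\gamma\tau+\frac\tau4(\bar\sigma-4\gamma)=\bar\sigma\tau/4$. For larger $\gamma$, the first term alone gives this bound.

*Appendix D: Derivation of the optimal exponent.—* We first show that no sequence exceeds Eq. (15). Let $S_N$ be the action of the $N$th process for one class. Take a piecewise linear path that crosses consecutive intervals $I_i$ with speeds $v_i\in(0,1]$. The integral form of Eq. (A1) gives

$$
S_N\le\sum_i\frac2{v_i}\,\mathcal L\Big(v_i;\int_{I_i}\sigma_N,\int_{I_i}\mathfrak a_N\Big).
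$$

Because $\mathcal L$ is continuous and homogeneous of degree one in the costs, Eq. (14) implies that the right-hand side divided by $N$ converges to the same sum for the targets. Refining the intervals turns this sum into the target action of the path.

Such paths suffice in Eq. (7). Indeed, every admissible $\dot s$ is an almost-everywhere limit of step functions with values in $(0,1]$, and the target actions converge by bounded convergence. Hence, $\limsup S_N/N\le S$. Equations (12) and (13) now give the upper bounds in Eq. (15). The same argument applies to $\mathcal L_\infty$ when only the entropy production converges.

Next, we construct a chain for one pair of targets. Extend the targets as constants for $t>\tau$. The functions in Eq. (5) are then uniformly continuous and bounded above and below by positive constants. For large real $N$, define

$$
s_0=0,\qquad s_{n+1}=s_n+\frac1{NJ(s_n)},\qquad M=\lceil5N\tau\max\mathfrak a\rceil.
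$$

The chain $n_t$ has states $0,\dots,M$ and starts at $0$. For $0\le n<M$, the transition $n\to n+1$ has rate $Nk_+(s_n)$, and the transition $n+1\to n$ has rate $Nk_-(s_n)$. Being a birth–death chain, it satisfies detailed balance. We denote its generator, acting on functions, by $G$. We claim that this chain follows the targets and that

$$
p_\tau(0)\le e^{-NS+o(N)}.\tag{D1}
$$

All escape rates are at most $2N\max\mathfrak a$. Comparison with a Poisson process shows that the probability of reaching $M$ by time $\tau$ is at most

$$
\exp\big[2(e-1)N\tau\max\mathfrak a-M\big]\le e^{-N\tau\max\mathfrak a}\le e^{-NS}.
$$

Fix $T\in(0,\tau]$ and $\ell<M$. Let $E_\ell$ be the event that $n_T=0$ and $\max_{t\le T}n_t=\ell$. Put $\gamma=\min_{[0,s_\ell]}g$. For $j\le\ell$, abbreviate $\lambda_j=\lambda_\gamma(s_j)$, $x_j=x(s_j)$, and $m_j=m(s_j)$. Define

$$
V_\pm(n)=\exp\sum_{j<n}(\pm\lambda_j-x_j),\qquad0\le n\le\ell+1.
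$$

For $n\le\ell$, we have

$$
\frac{GV_\pm(n)}{NV_\pm(n)}=\Big[\frac{m_n}2e^{\pm\lambda_n}-k_+(s_n)\Big]+\Big[\frac{m_{n-1}}2e^{\mp\lambda_{n-1}}-k_-(s_{n-1})\Big],
$$

where the second bracket is absent for $n=0$. If both brackets were evaluated at $s_n$, their sum would be $m\cosh\lambda_\gamma-\mathfrak a=-\gamma$. The second bracket is nonnegative because $\lambda_\gamma\le x$, so its absence at $n=0$ only lowers the sum.

The function $\lambda_\gamma(t)$ is jointly uniformly continuous on $\{0\le\gamma\le g(t)\}$. Consequently,

$$
GV_\pm\le-\kappa V_\pm\ \text{ on }\{0,\dots,\ell\},\qquad\kappa=N(\gamma-\epsilon_N),
$$

where $\epsilon_N\to0$ does not depend on $\ell$.

Let $Z_t=e^{\kappa t}V_+(n_t)$ until the first visit to $\ell$, and let $Z_t=e^{\kappa t}V_-(n_t)V_+(\ell)/V_-(\ell)$ afterward. Stopped at the first visit to $\ell+1$, this process is a nonnegative supermartingale with $Z_0=1$. On $E_\ell$, it takes the value $Z_T=\exp(\kappa T+2\sum_{j<\ell}\lambda_j)$. Since $1/N=J(s_j)(s_{j+1}-s_j)$, the sum is $N$ times a Riemann sum. Therefore, uniformly in $\ell$,

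$$
\Pr(E_\ell)\le\exp\Big[-N\Big(\gamma T+2\int_0^{s_\ell}J\lambda_\gamma\,dt\Big)+o(N)\Big].\tag{D2}
$$

For $T=\tau$, the expression in parentheses is at least $S$ by Eq. (A3). Summing over the $O(N)$ values of $\ell$ proves Eq. (D1). For every fixed $T>0$, that expression is at least $T\min g>0$, so $p_T(0)\to0$.

To verify Eq. (14), apply $G$ to the function $n\mapsto s_n$. For $0<n<M$, the result is

$$
\frac{k_+(s_n)}{J(s_n)}-\frac{k_-(s_{n-1})}{J(s_{n-1})}=1+o(1).
$$

It is bounded at the two ends, where the expected time spent tends to zero by the preceding estimates. The associated martingale has jumps of size $O(1/N)$ at rate $O(N)$, so its variance is $O(1/N)$. Hence, $s_{n_t}\to t$ in probability. It follows that $\mathfrak a_N(t)/N\to\mathfrak a(t)$ boundedly for $t>0$, which gives the convergence of $\mathcal A_N/N$.

The entropy production is the sum of the heat and the Shannon entropy $H$:

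$$
\Sigma_N(t)=\mathbb E\sum_{j<n_t}2x(s_j)+H(p_t),\qquad0\le H\le\ln(M+1).
$$

Since $\sigma=2xJ$, the first term divided by $N$ converges to $\int_0^t\sigma$. This proves the claim.

Finally, we assemble the classifiers. We treat a finite set of data points, since Eq. (15) is the case of one point per class. The worst-case error is at least the average error of any two points from different classes, which gives the upper bounds on the exponent. For the constructions, each point $\omega$ receives its own chain. Its states $1,\dots,M$ are used by no other point and are read out as the class of $\omega$. Under input $\omega$, all rates outside this chain vanish.

For a definite initial state, all chains share the state $0$, which is read out as a class with the smaller value of $S^{(y)}$. Points of that class are never misclassified. A point $\omega$ of the other class is misclassified only if its chain is at $0$ at time $\tau$. Equation (D1) gives the exponent $\max\{S^{(0)},S^{(1)}\}$.

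For a random initial state, we use two states $o_0$ and $o_1$ with initial probabilities $\theta_y=S^{(y)}/S^\oplus$. These are positive because $S\ge\tau\min g$. For $\omega\in\mathcal V_y$, the chain starts from $o_y$ and has parameter $N/\theta_y$, while $o_{1-y}$ is isolated. The costs are $\theta_y$ times those of the chain, so Eq. (14) holds. We read out $o_y$ as class $1-y$. An error then requires the chain to be back at its starting state, which has probability at most

$$
e^{-NS^{[\omega]}/\theta_y+o(N)}\le e^{-NS^\oplus+o(N)}.
$$

This proves Eq. (15).

If only $\sigma$ is prescribed, we choose a constant target $\mathfrak a$. By Appendix A, $S\to S_\infty$ as $\mathfrak a\to\infty$. A diagonal sequence, in which $\mathfrak a$ grows sufficiently slowly with $N$, attains the exponents with $S_\infty$.

*Appendix E: Derivation of the bounds on the number of states.—* Let $R_\mu(T)$ be the probability that the process is at $\mu$ at time $T$ when started from $\mu$. Let $\kappa_\mu$ be its escape rate, and let $L_\mu$ be the duration of an excursion from $\mu$. We use

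$$
-\ln R_\mu(T)\le\kappa_\mu\,\mathbb E\min\{L_\mu,T\}.\tag{E1}
$$

Estimates of this type are classical for regenerative phenomena [15], and the following proof uses the random covering idea of Ref. [16].

Generate attempted departures by a Poisson process of rate $\kappa_\mu$, each marked with an independent copy of $L_\mu$. Ignore the attempts made during an excursion. This reproduces the law of the set of times spent at $\mu$. If no attempt at a time $t\le T$ has a mark exceeding $T-t$, the process is at $\mu$ at time $T$. The probability of this event is $\exp[-\kappa_\mu\int_0^T\Pr(L_\mu>T-t)\,dt]$, which proves Eq. (E1).

Fix $0<u<\tau/2$. Integrate Eq. (B1) over $[\tau-u,\tau]$ with $s(t)=\tau-t$ and $q_t=p_t$. Its right-hand side is then $\sigma(s)$, so

$$
\mathrm{KL}(p_0\|p_\tau)-\Sigma(u)\le\mathrm{KL}(p_u\|p_{\tau-u}).
$$

Using $p_{\tau-u}(\mu)\ge p_u(\mu)R_\mu(\tau-2u)$ and Eq. (E1), we obtain

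$$
\big[\mathrm{KL}(p_0\|p_\tau)-\Sigma(u)\big]_+\le\sum_\mu p_u(\mu)\,\kappa_\mu\,\mathbb E\min\{L_\mu,\tau-2u\}.
$$

Departures from $\mu$ occur at the mean rate $p_u(\mu)\kappa_\mu$. By the strong Markov property, the integral of the $\mu$th term over $u\in[0,\tau/2]$ is therefore the expected total length of the excursions from $\mu$ that begin before $\tau/2$, each truncated to length at most $\tau-2u$.

These truncated excursions are disjoint intervals in $[0,\tau]$ during which the process is not at $\mu$. Their total length is at most the time spent outside $\mu$. At each instant, the process is outside exactly $D-1$ states. Summing over $\mu$ proves Eq. (16).

Under Eq. (17), put $K=\mathrm{KL}(p_0\|p_\tau)$ for either class. We have $K\le\Sigma(\tau/2)\le1+\bar\sigma\tau/2$, so the integral in Eq. (16) is at least $[K-1]_+^2/(2\bar\sigma)$. Hence, $K\le1+\sqrt{2(D-1)\bar\sigma\tau}$. Keeping the initial state in Eq. (2) proves Eq. (18).

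For the matching examples, put $M=D-1$ and consider a chain on $0,\dots,M$ started at $0$. The transition $n\to n+1$ has rate $k_n$, and the transition $n+1\to n$ has rate $k_ne^{-\Delta_n}$. Set $k_M=0$. Suppose that $k_0\ge\dots\ge k_{M-1}>0$, that $k_n\le2k_{n+1}$ for $n\le M-2$, and that $\Delta_n\ge\epsilon^{-1}\ln(8/\epsilon^2)$ for some $0<\epsilon\le1/2$. We claim that

$$
p_\tau(0)\le2D\exp\Big[-(1-\epsilon)\min_{0\le\ell\le M}\Big(\tau k_\ell+\sum_{j<\ell}\Delta_j\Big)\Big].\tag{E2}
$$

Consider a sequence of states from $0$ back to $0$ with maximum $\ell<M$ and $c$ upward steps. The escape rate from each $n\le\ell$ is at least $\epsilon k_n+(1-\epsilon)k_\ell$. We extract the factor $e^{-(1-\epsilon)k_\ell\tau}$ from the path probability and integrate every sojourn time except the last over $[0,\infty)$. Each upward step then contributes $1/\epsilon$. Each downward step from $j+1$ to $j$ contributes at most $2e^{-\Delta_j}/\epsilon$.

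There are at most $4^c$ such sequences, and each crosses every edge $j<\ell$ at least once in both directions. Our assumption gives $8\epsilon^{-2}e^{-\Delta_j}\le e^{-(1-\epsilon)\Delta_j}\le1/2$. Summing over $c\ge\ell$, the total probability is at most

$$
2\exp\Big[-(1-\epsilon)\Big(\tau k_\ell+\sum_{j<\ell}\Delta_j\Big)\Big].
$$

For trajectories that reach $M$, detailed balance bounds the probability of being at $0$ at any fixed later time by $\exp(-\sum_{j<M}\Delta_j)$. Summing over $\ell$ proves Eq. (E2).

To show that the constant in Eq. (16) is optimal, fix $D$ and take $\Delta_n=\Delta$ and $k_n=(M-n)\Delta/\tau$. As $\Delta\to\infty$, Eq. (E2) gives $\mathrm{KL}(p_0\|p_\tau)\ge(1-o(1))M\Delta$. Since $d\,\mathbb En_t/dt\le(\Delta/\tau)(M-\mathbb En_t)$, we also have

$$
\Sigma(t)\le\Delta\,\mathbb En_t+\ln D\le M\Delta\,(1-e^{-\Delta t/\tau})+\ln D.
$$

The left-hand side of Eq. (16) is thus at least $\tau\int_0^{\Delta/2}[Me^{-t}-o(1)]_+\,dt$, which tends to $(D-1)\tau$.

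To prove Eq. (19), let class $0$ have no transitions, and let class $1$ run the chain with

$$
k_n=\sqrt{\frac{2\bar\sigma(M-n)}\tau},\qquad\Delta_n=\frac{\bar\sigma}{k_n}-1.
$$

Then $P_{\rm err}=p_\tau(0)/2$. Gibbs' inequality, with reference weights $e^{-n}$, gives $H(p_t)\le1+\mathbb En_t$. Therefore,

$$
\Sigma(t)\le1+\mathbb E\sum_{j<n_t}(\Delta_j+1)\le1+\bar\sigma t,
$$

because the drift of the sum is at most $k_n(\Delta_n+1)=\bar\sigma$. Thus, Eq. (17) holds.

In the limit considered, $\min_n\Delta_n=\sqrt{\bar\sigma\tau/(2M)}-1\to\infty$, so Eq. (E2) applies with any fixed $\epsilon$. Comparing the sum with an integral gives

$$
\tau k_\ell+\sum_{j<\ell}\Delta_j\ge\sqrt{2\bar\sigma\tau}\Big(\sqrt{M-\ell}+\sqrt D-\sqrt{M-\ell+1}\Big)-D\ge\sqrt{2\bar\sigma\tau}\,(\sqrt D-1)-D.
$$

The last expression is $(1-o(1))\sqrt{2D\bar\sigma\tau}$, and the prefactor $2D$ in Eq. (E2) is negligible on this scale. Together with Eq. (18), this proves Eq. (19).
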